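# The Full Rate Region of Decentralized Secure Aggregation with Arbitrary Collusion and Per-User Leakage Allowances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation, $K\ge3$ honest-but-curious users hold independent uniform inputs, receive correlated keys from a trusted dealer, and compute the sum of the inputs over a broadcast channel. Li, Zhang and Caire found the optimal source key rate of one-round schemes that hide a monotone family of input sets perfectly from a monotone family of coalitions. We give every user its own leakage allowance, and let a protected set leak at most the sum of the allowances of its members. Each coalition may also have a bound on what it learns about all inputs together. For all such families, allowances and bounds, and over every finite field, we determine the joint region of the $K$ communication rates, the $K$ individual key rates and the source key rate. The region is described by an explicit linear program. The converse covers interactive protocols with free private randomness, and one-round linear schemes meet it. The individual key rates alone have a closed-form region. With leakage, running a perfectly secure scheme on a fraction of the symbols can be strictly suboptimal.

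## I. Introduction

Federated learning trains a model from updates that are computed locally by many users. Since an update can expose the data behind it, secure aggregation is used to release only the sum of the updates [1]. Under information-theoretic security, the main cost is the correlated randomness that masks the inputs. If all $K$ inputs must be hidden, the users need $K-1$ key symbols in total per input symbol. This holds with a server [2] and in decentralized secure aggregation (DSA), where every user decodes the sum [3].

One way to lower this cost is to protect fewer inputs. Li, Zhao and Sun [4] found the optimal source key rate when prescribed *security sets* of inputs are hidden from a server and prescribed *collusion sets* of users. Li, Zhang and Caire [5] obtained the corresponding theorem for DSA. In both, the answer is an integer plus, in one case, the value of a linear program. Hierarchical and multi-server versions appear in [6], [7]. These works require perfect secrecy, consider schemes without interaction, and measure only the total amount of key.

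A second way is to tolerate some leakage. Chou, Kliewer and Yener [8] consider a server, threshold collusion, and one common bound on the leakage about all inputs. They determine the least source key rate and the least sum of individual key rates. Their converse for a single user's key needs a symmetry assumption on the leakage. Individual key rates under perfect secrecy are studied for vector linear functions in [9], [10]. Interaction is studied in [11], for private links and no dealer.

We combine the two relaxations and keep track of every user's rates. The difficulty is that, in the converse of [4], [5], every protected user contributes exactly one key symbol per input symbol. With leakage this is no longer so. A protected user may have to mask more symbols than its own requirement calls for, and it can pay to use masks that cancel within a small group. The converse must identify which group structures are useful.

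Our contributions, all for independent uniform inputs and a broadcast channel, are the following.

- We determine the region of all $2K+1$ rates for arbitrary monotone security and collusion families, arbitrary per-user allowances, and arbitrary per-coalition bounds on total leakage (Theorem 1). The setting of [5] is a special case. Even there, the individual key rates and the optimality among interactive protocols go beyond [5].
- We prove the converse by passing to the polymatroid of the inputs given the transcript. This polymatroid dominates a combination of zero-sum groups, which we convert into a solution of the linear program.
- We give matching one-round linear schemes over every finite field. We also derive closed forms for the individual key region, and for a family of key–leakage tradeoffs that lie strictly below time sharing.

## II. Problem Statement and Definitions

Write $[K]=\{1,\dots,K\}$, $\bar B=[K]\setminus B$ and $t^+=\max\{t,0\}$. For a vector $v$, let $v(B)=\sum_{k\in B}v_k$. For random variables, $W_B=(W_k)_{k\in B}$. Entropies are in $q$-ary units.

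There are $K\ge3$ users. User $k$ holds an input $W_k$, uniform on $\mathbb F_q^L$, and private randomness $\Theta_k$, which takes finitely many values and is not charged. A dealer draws a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols. It gives user $k$ a function $Z_k$ of $Z_\Sigma$, consisting of $L_{Z_k}$ symbols. The variables $W_1,\dots,W_K,\Theta_1,\dots,\Theta_K,Z_\Sigma$ are mutually independent. Put $V_k=(W_k,Z_k,\Theta_k)$ and $W_\Sigma=\sum_kW_k$.

Communication takes finitely many rounds. In each round, user $k$ broadcasts a string of predetermined length, computed from $V_k$ and all earlier broadcasts. Let $X_k$ collect the $L_{X_k}$ symbols that user $k$ broadcasts, and let $X=X_{[K]}$ be the transcript.

The security sets form a family $\mathcal S$ and the collusion sets form a family $\mathcal T$. Both contain $\emptyset$ and are monotone, that is, closed under taking subsets. As in [5], any user may collude with any collusion set. A coalition of $K-1$ or more users obtains all inputs from the sum, so the coalitions that matter are
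$$\mathcal C=\{T\cup\{u\}: T\in\mathcal T,\ u\in[K],\ |T\cup\{u\}|\le K-2\}.$$
This family contains all singletons and is closed under taking nonempty subsets.

User $k$ has a *leakage allowance* $\delta_k\in[0,1]$, with $\delta_k=1$ if $k$ lies in no security set. Each $C\in\mathcal C$ has a *total leakage bound* $\Delta_C\in[0,\infty]$. For a tolerance $\varepsilon\ge0$ we require, for all $u\in[K]$, $S\in\mathcal S$ and $C\in\mathcal C$,
$$\text{[Correctness]}\qquad H(W_\Sigma\mid X,V_u)\le\varepsilon L,\tag{1}$$
$$\text{[Security]}\qquad I(W_S;X\mid W_\Sigma,V_C)\le\big(\delta(S\setminus C)+\varepsilon\big)L,\tag{2}$$
$$\text{[Total leakage]}\qquad I(W_{[K]};X\mid W_\Sigma,V_C)\le(\Delta_C+\varepsilon)L.\tag{3}$$

A tuple $\big((R_{X_k})_k,(R_{Z_k})_k,R_{Z_\Sigma}\big)$ is *achievable* if, for every $\varepsilon>0$, some scheme satisfies (1)–(3) and has each of $L_{X_k}/L$, $L_{Z_k}/L$, $L_{Z_\Sigma}/L$ at most the corresponding rate plus $\varepsilon$. The set of achievable tuples is denoted $\mathcal R^*$.

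The model of [5] has $\delta_k=0$ for all users in security sets and $\Delta_C=\infty$ for all $C$. It admits only one-round schemes with $\varepsilon=0$ and no private randomness.

### A. Auxiliary Definitions

**Definition 1 (Required uncertainty).** Let $\alpha_k=1-\delta_k$ and $d=\max_k\alpha_k$. For $C\in\mathcal C$, let
$$g(C)=\max\Big\{\max_{S\in\mathcal S,\ S\subsetneq\bar C}\alpha(S),\ \ |\bar C|-1-\Delta_C\Big\}\ \ge0 .$$

To interpret these numbers, note that $H(W_S\mid W_\Sigma,V_C)=|S|L$ for $S\subsetneq\bar C$, and that $H(W_{[K]}\mid W_\Sigma,V_C)=(|\bar C|-1)L$. Hence (2) and (3) are equivalent to
$$H(W_S\mid X,W_\Sigma,V_C)\ge(\alpha(S)-\varepsilon)L\qquad(S\in\mathcal S,\ S\subsetneq\bar C),\tag{4}$$
$$H(W_{[K]}\mid X,W_\Sigma,V_C)\ge(|\bar C|-1-\Delta_C-\varepsilon)L.\tag{5}$$
The other instances of (2) follow from (4). Indeed, the members of $C$ can be removed from $S$ without changing the leakage. If all of $\bar C$ remains, one more user can be removed, because its input is determined by the sum and the other inputs.

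**Definition 2 (Group functions).** For a nonempty set $A$ and a set $B$, let
$$f_A(B)=|A\cap B|-\mathbb 1[A\subseteq B],\qquad n_A(B)=(|A\cap B|-1)^+ .$$

If the members of $A$ hold uniform symbols that are constrained only to sum to zero, then $f_A(B)$ is the entropy of the symbols held in $B$. We have $f_A=0$ when $|A|=1$, and for every $A\subseteq[K]$,
$$n_A(B)=f_A([K])-f_A(\bar B).\tag{6}$$

**Definition 3 (Key allocation).** An allocation consists of numbers $b_k\ge0$ for $k\in[K]$ and $\lambda_A\ge0$ for $A\subseteq[K]$ with $|A|\ge2$. Its *cost* $c$ and *size* $m$ are
$$c(B)=b(B)+\sum_A\lambda_Af_A(B),\qquad m=c([K])-d .$$

**Example 1.** Let $K=4$, let $\mathcal S$ consist of the subsets of $\{1,2\}$, and let $\mathcal T=\{\emptyset\}$. Take $\delta_1=\delta_2=1/3$ and all $\Delta_C=\infty$. Then $\mathcal C$ consists of the four singletons and $d=2/3$. Moreover, $g(\{1\})=g(\{2\})=2/3$ and $g(\{3\})=g(\{4\})=4/3$.

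## III. Result

**Theorem 1.** Let $K\ge3$ and let $\mathbb F_q$ be any finite field. For all monotone $\mathcal S,\mathcal T$ and all $(\delta_k),(\Delta_C)$ as in Section II, a tuple belongs to $\mathcal R^*$ if and only if $R_{X_k}\ge1$ for all $k$ and some allocation $(b,\lambda)$ satisfies
$$\alpha_k\le b_k\le d\qquad\text{for all }k\in[K],\tag{7}$$
$$c(\{k\})\le\min\{1,R_{Z_k}\}\qquad\text{for all }k\in[K],\tag{8}$$
$$c(C)+g(C)\le\min\{m,R_{Z_\Sigma}\}\qquad\text{for all }C\in\mathcal C.\tag{9}$$
Every such tuple is achievable by one-round linear schemes with zero error and no private randomness. If the tuple, the $\delta_k$ and the finite $\Delta_C$ are rational, one such scheme attains it with $\varepsilon=0$.

All the constraints are linear. In the scheme, the first $dL$ input symbols form a layer shared by all users, in which user $k$ holds $b_kL$ key symbols. The members of a group $A$ mask a further $\lambda_AL$ symbols with keys that cancel within $A$. Constraint (9) says that the key must cover what a coalition knows plus what must stay hidden from it.

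**Corollary 1 (Some user requires perfect secrecy).** If $\delta_k=0$ for at least one $k$, then a tuple belongs to $\mathcal R^*$ if and only if all $R_{X_k}\ge1$ and some $b\in\mathbb R^K$ satisfies
$$\alpha_k\le b_k\le\min\{1,R_{Z_k}\},\qquad b(\bar C)\ge g(C)+1,\qquad b(C)+g(C)\le R_{Z_\Sigma}$$
for all $k\in[K]$ and $C\in\mathcal C$.

*Proof.* Here $d=1$. By Lemma 5 below, we may assume that $b_k=1$ whenever $k\in A$ and $\lambda_A>0$. Then (8) forces $\lambda=0$, and (7)–(9) become the stated inequalities. ∎

In the setting of [5], the optimal schemes of Theorem 1 are admissible in the narrower model used there. Minimizing $R_{Z_\Sigma}$ in Corollary 1 therefore gives the three-case value of [5, Theorem 1] as a single linear program. Interaction, private randomness and vanishing error or leakage do not lower that value.

The corollary also shows that the key rates compete. Take $K=4$, $\mathcal S=\{\emptyset,\{1\}\}$, $\mathcal T=\{\emptyset\}$, $\delta_1=0$ and $\Delta_C=\infty$. Then $b_1=1$, any two of $b_2,b_3,b_4$ sum to at least $1$, and $R_{Z_\Sigma}\ge1+\max\{b_2,b_3,b_4\}$. If only $R_{Z_4}$ is limited, to $x\in[0,1/2]$, the least source key rate is $2-x$.

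**Corollary 2 (Individual key rates).** In the general setting of Theorem 1, put $x_k=\min\{1,R_{Z_k}\}$. The rates $(R_{Z_k})_k$ are part of an achievable tuple if and only if $x_k\ge\alpha_k$ for all $k$ and
$$x(\bar C)-\max\Big\{d,\ \max_{j\in\bar C}x_j\Big\}\ge g(C)\qquad\text{for all }C\in\mathcal C.\tag{10}$$

*Proof.* By (6),
$$m-c(C)=b(\bar C)-d+\sum_A\lambda_An_A(\bar C).$$
Suppose (7)–(9) hold. Then $x_k\ge\alpha_k$. For $j\in\bar C$ we have $n_A(\bar C)\le|A\cap(\bar C\setminus\{j\})|$, so (8) gives
$$g(C)\le m-c(C)\le x(\bar C\setminus\{j\})+\min\{x_j,d\}-d=x(\bar C)-\max\{x_j,d\}.$$

Conversely, put $b_k=\min\{x_k,d\}$, and let $\lambda_A$ be the length of $\{s>d:\{k:x_k>s\}=A\}$. Then (7) and (8) hold, and
$$\sum_A\lambda_An_A(\bar C)=\sum_{k\in\bar C}(x_k-d)^+-\max_{k\in\bar C}(x_k-d)^+ .$$
Thus $m-c(C)$ equals the left side of (10), and (9) holds with $R_{Z_\Sigma}=m$. ∎

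**Corollary 3 (An explicit tradeoff).** Let $2\le p\le K-2$, let $\mathcal S$ consist of the subsets of $P=[p]$, and let $\mathcal T=\{\emptyset\}$. Let all users in $P$ have the same allowance $\delta$, and let all $\Delta_C=\infty$. The least source key rate is
$$R^*(\delta)=p(1-\delta)+\max\Big\{\frac{1-\delta}{K-2},\ \frac{1-p\delta}{K-p-1}\Big\}.\tag{11}$$

*Proof.* Here $d=1-\delta$. We have $g(\{u\})=(p-1)d$ for $u\in P$ and $g(\{u\})=pd$ otherwise. Write $R_{Z_\Sigma}=pd+z$.

By (8) and (9), $c(\{u\})\le\min\{1,d+z\}$ for $u\in P$ and $c(\{u\})\le z$ otherwise. Apply (10) with $x_k=c(\{k\})$, $C=\{K\}$ and $j=1$. This gives
$$(p-1)\min\{1,d+z\}+(K-p-1)z\ge pd,\tag{12}$$
which says exactly that $z$ is at least the maximum in (11).

Now let $z$ equal that maximum, so that $0\le z\le d$. Take $b_k=d$ on $P$, $b_k=z$ elsewhere, $\lambda_P=\min\{\delta,z\}$, and all other $\lambda_A=0$. Then (7) holds, $c(\{k\})\le1$, and $c(C)+g(C)\le pd+z$ for all $C\in\mathcal C$. Finally, $m\ge pd+z$ is (12). ∎

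Running the optimal perfectly secure scheme on a fraction $1-\delta$ of the symbols costs $(1-\delta)R^*(0)$. By (11), this is strictly suboptimal for every $0<\delta<1$. For $p=K-2$, an allowance of only $1/(K-1)$ lowers the second term of (11) from $1$ to $1/(K-1)$.

**Remark 1 (Aggregation at a server).** Suppose that a server must decode the sum from $X$ alone, and that $\mathcal C=\{T\in\mathcal T:|T|\le K-2\}$, which includes $\emptyset$. Theorem 1 and Corollaries 1 and 2 hold for this model too. Our schemes are decodable from $X$ alone. The converse uses singleton coalitions only to obtain (P4) below for $B=\emptyset$, which now follows directly from (4).

This extends [4] and contains the model of [8], where $d=0$ and all $\Delta_C$ equal one number $\Delta$. In that model the condition (10) for $C=\emptyset$ implies the others, since deleting one $x_k$ lowers "sum minus maximum" by at most $1$. The individual key rates are therefore achievable exactly when
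$$\sum_kx_k-\max_kx_k\ge K-1-\Delta ,$$
with no symmetry assumption.

## IV. Converse Proof of Theorem 1

The proof works with the uncertainty left in the inputs after the protocol has run,
$$h(B)=\frac1L\,H(W_B\mid X,W_\Sigma).\tag{13}$$
This function is a *polymatroid*: it is nondecreasing and submodular, and $h(\emptyset)=0$.

### A. Converse Proof of Example 1

For illustration, take $\varepsilon=0$. Lemma 1 below shows that the transcript and the keys determine the inputs, so $h([4])\le L_{Z_\Sigma}/L$. Applying (4) to $S=\{1,2\}$ gives $h([4])-h(\{u\})\ge4/3$ for $u=3,4$. Since the sum and any three inputs determine the fourth,
$$h([4])=h(\{2,3,4\})\le1+h(\{3\})+h(\{4\})\le1+2\big(h([4])-\tfrac43\big).$$
Hence the source key rate is at least $5/3$.

### B. Key Lemmas

The first lemma is a broadcast version of a standard recoverability property of protocols for the sum; compare [11, Lemma 1].

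**Lemma 1.** Every scheme satisfying (1) has $H(W_k\mid X,Z_k)\le\varepsilon L$ and $L_{X_k}\ge(1-\varepsilon)L$ for all $k$.

*Proof.* Write $V_{-k}=(V_j)_{j\ne k}$. By (1) for any $u\ne k$,
$$H(W_k\mid X,V_{-k})=H(W_\Sigma\mid X,V_{-k})\le\varepsilon L.\tag{14}$$

For a fixed transcript $\xi$, the event $X=\xi$ is the intersection of $K$ events. The $j$th event says that user $j$'s broadcasts agree with $\xi$ whenever the earlier rounds do, and it depends only on $V_j$. Hence, given $X=\xi$ and the value of $Z_\Sigma$, the pairs $(W_j,\Theta_j)$ are independent. Moreover, the law of the $k$th pair depends only on $\xi$ and the value of $Z_k$. Therefore
$$H(W_k\mid X,Z_k)=H(W_k\mid X,Z_\Sigma,V_{-k})\le\varepsilon L .$$

By induction over the rounds, $X$ is a function of $(X_k,V_{-k})$. So (14) also gives
$$L=H(W_k\mid V_{-k})\le H(X\mid V_{-k})+\varepsilon L\le L_{X_k}+\varepsilon L.\qquad∎$$

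**Lemma 2.** If a tuple is achievable, then all $R_{X_k}\ge1$, and there is a polymatroid $h$ on $[K]$ with the following properties.

- **(P1)** $h([K]\setminus\{k\})=h([K])$ for all $k$.
- **(P2)** $h(\{k\})\le\min\{1,R_{Z_k}\}$ for all $k$, and $h([K])\le R_{Z_\Sigma}$.
- **(P3)** $h([K])-h(C)\ge g(C)$ for all $C\in\mathcal C$.
- **(P4)** $h(B\cup\{k\})-h(B)\ge\alpha_k$ for all $B\in\mathcal C\cup\{\emptyset\}$ and $k\notin B$.

*Proof.* Lemma 1 gives $R_{X_k}\ge1$. For a scheme with tolerance $\varepsilon$, define $h$ by (13). Then (P1) holds and $h(B)\le|B|$. By Lemma 1,
$$Lh(B)\le H(Z_B)+\sum_{k\in B}H(W_k\mid X,Z_k)\le H(Z_B)+K\varepsilon L,$$
which gives (P2) up to $(K+1)\varepsilon$.

For $C\in\mathcal C$ and any set $B$,
$$L\big(h(B\cup C)-h(C)\big)=H(W_B\mid X,W_\Sigma,W_C)\ge H(W_B\mid X,W_\Sigma,V_C).$$
With $B=[K]$, (4) and (5) give (P3) up to $\varepsilon$.

Next let $k\notin C$. If $\alpha_k>0$, then $\{k\}\in\mathcal S$, and $\{k\}\subsetneq\bar C$ because $|\bar C|\ge2$. So (4) gives (P4) for $C$ up to $\varepsilon$. If $\alpha_k=0$, then (P4) is monotonicity. For the empty set, use submodularity: $h(\{k\})\ge h(\{u,k\})-h(\{u\})$ for any $u\ne k$.

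Finally let $\varepsilon\to0$, and pass to a subsequence along which the bounded vectors $(h(B))_B$ converge. ∎

A family of sets is *laminar* if any two members are nested or disjoint. The next lemma replaces $h$ by a combination of zero-sum groups. Its proof repeatedly contracts a densest set, a device familiar from the principal sequence of partitions [12] and agglomerative info-clustering [13].

**Lemma 3.** Let $h$ be a polymatroid on $[K]$ satisfying (P1). There are a laminar family $\mathcal L$ of sets of size at least two and weights $\mu_A\ge0$ such that $f=\sum_{A\in\mathcal L}\mu_Af_A$ satisfies
$$f(B)\le h(B)\ \text{ for all }B,\qquad f([K])=h([K]).$$

*Proof.* We prove the following claim by induction on the size of a nonempty finite set $E$.

*Claim.* Let $\varphi$ be supermodular on $E$, and zero on $\emptyset$ and on singletons. Let $\tau\ge0$ satisfy $\varphi(B)\le\tau(|B|-1)$ for all nonempty $B$. Then there are a laminar family of subsets of $E$ of size at least two and weights $\mu_A\ge0$ such that

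- $\varphi(B)\le\sum_A\mu_An_A(B)$ for all $B$, with equality for $B=E$;
- $\sum_{A\ni k}\mu_A\le\tau$ for all $k\in E$.

If $|E|=1$, take the empty family. Otherwise choose $D$ with $|D|\ge2$ to maximize $\varphi(D)/(|D|-1)$, and call the maximum $\sigma$. Supermodularity gives $\varphi\ge0$, so $0\le\sigma\le\tau$.

Contract $D$ to one new element $a$, obtaining a smaller set $E'$. For $B'\subseteq E'$, let $\widehat{B'}$ be its preimage in $E$, and put
$$\varphi'(B')=\varphi(\widehat{B'})-\varphi(D)\,\mathbb 1[a\in B'] .$$
Preimages respect unions and intersections, and the subtracted term is modular. Thus $\varphi'$ is supermodular, and it vanishes on $\emptyset$ and on singletons. If $a\in B'$, then
$$\varphi'(B')\le\sigma(|\widehat{B'}|-1)-\sigma(|D|-1)=\sigma(|B'|-1).$$
The same bound is immediate for nonempty $B'$ that do not contain $a$.

Apply the induction hypothesis to $\varphi'$ and $\sigma$, obtaining sets $A'$ with weights $\mu'_{A'}$. Give $\widehat{A'}$ the weight $\mu'_{A'}$, and give $D$ the weight $\sigma-\sum_{A'\ni a}\mu'_{A'}\ge0$. Each $\widehat{A'}$ strictly contains $D$ or is disjoint from it, so the new family is laminar. The total weight at each element is at most $\sigma$.

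Let $B\subseteq E$ have image $B'$ in $E'$. Counting elements gives
$$n_{\widehat{A'}}(B)=n_{A'}(B')+\mathbb 1[a\in A']\,n_D(B).$$
Consequently,
$$\sum_A\mu_An_A(B)=\sum_{A'}\mu'_{A'}n_{A'}(B')+\sigma n_D(B)\ge\varphi'(B')+\sigma n_D(B).$$
If $B\cap D=\emptyset$, the right side is $\varphi(B)$. Otherwise it is at least
$$\varphi(B\cup D)-\varphi(D)+\varphi(B\cap D)\ge\varphi(B).$$
For $B=E$ all these inequalities are equalities. This proves the claim.

Apply the claim to $\varphi(B)=h([K])-h(\bar B)$, which vanishes on singletons by (P1), with any large enough $\tau$. Equality at $[K]$ gives $f([K])=h([K])$. Then, by (6),
$$f(B)=f([K])-\sum_A\mu_An_A(\bar B)\le h([K])-\varphi(\bar B)=h(B).\qquad∎$$

The function $f$ need not satisfy (P4), so it does not yet describe a secure scheme. The next lemma restores each user's requirement without raising the cost of any coalition above $h$. It extends the chain-rule choice of the variables $b_k$ in [4], [5].

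**Lemma 4.** Let $h$ be a polymatroid satisfying (P1) and (P4). There is an allocation satisfying (7) such that $m\ge h([K])$, and $c(C)\le h(C)$ whenever $C$ is a singleton or belongs to $\mathcal C$.

*Proof.* Number the users so that $\alpha_K=d$, and take $\mathcal L,\mu,f$ from Lemma 3. Stack the members of $\mathcal L$ with the larger ones at the bottom: assign to $A$ the interval
$$J_A=(s_A,\ s_A+\mu_A],\qquad s_A=\sum_{A'\in\mathcal L,\ A'\supsetneq A}\mu_{A'} .$$
Let $\lambda_A$ be the length of $J_A\cap(d,\infty)$, and let $\lambda_A=0$ for $A\notin\mathcal L$.

*Charging.* For $k\in B$, say that $A\in\mathcal L$ is *charged to $k$ in $B$* if $k\in A$, except when both $A\subseteq B$ and $k=\max A$. Each $A$ is charged to exactly $f_A(B)$ elements of $B$. Let $t_k(B)$ be the total weight $\mu_A$ of the sets charged to $k$ in $B$.

The members of $\mathcal L$ that contain $k$ form a chain. If one of them is exempt from the charge, so is every smaller one. Hence the intervals of the sets charged to $k$ partition $(0,t_k(B)]$, and
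$$f(B)=\sum_{k\in B}t_k(B),\qquad\sum_A\lambda_Af_A(B)=\sum_{k\in B}\big(t_k(B)-d\big)^+.\tag{15}$$
Enlarging $B$ can only create exemptions, so $t_k(B)$ is nonincreasing in $B$. Put
$$y_k=t_k([K]),\qquad b_k=\max\{\alpha_k,\ \min\{y_k,d\}\}.$$
Then (7) holds.

*Size.* For every $k$ we have $b_k+(y_k-d)^+\ge y_k$. For the last user, $y_K=0$ and $b_K=d$. So (15) gives
$$c([K])\ge\sum_ky_k+d=f([K])+d ,$$
that is, $m\ge h([K])$.

*Cost.* For $t\ge y_k$, we have
$$b_k+(t-d)^+\le\max\{\alpha_k,t\}.$$
If $t\le d$, this follows from $b_k\le\max\{\alpha_k,y_k\}$. If $t>d$, it follows from $b_k\le d$.

Now let $C$ be as in the statement, and let $B=\{k\in C:t_k(C)\ge\alpha_k\}$. By (15),
$$
\begin{aligned}
c(C)&\le\sum_{k\in C}\max\{\alpha_k,t_k(C)\}
\le\sum_{k\in B}t_k(B)+\alpha(C\setminus B)\\
&=f(B)+\alpha(C\setminus B)\le h(B)+\alpha(C\setminus B)\le h(C).
\end{aligned}
$$
In the last step, add the users of $C\setminus B$ to $B$ one at a time and apply (P4). This is allowed because every proper subset of $C$ lies in $\mathcal C\cup\{\emptyset\}$. ∎

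### C. Converse Proof for the General Case

Given an achievable tuple, Lemma 2 yields $R_{X_k}\ge1$ and a polymatroid $h$. Lemma 4 then yields an allocation satisfying (7). By (P2), $c(\{k\})\le h(\{k\})\le\min\{1,R_{Z_k}\}$, which is (8). For $C\in\mathcal C$, (P3) and (P2) give
$$c(C)+g(C)\le h(C)+g(C)\le h([K])\le\min\{m,R_{Z_\Sigma}\},$$
which is (9). ∎

## V. Achievability Proof of Theorem 1

### A. Achievable Scheme for Example 1

Take $L=3$ and five independent uniform symbols $N_1,\dots,N_5$. User $k$ broadcasts $X_k=W_k+M_k$, where
$$M_2=(N_1,N_2,N_3),\quad M_3=(N_4,0,0),\quad M_4=(0,N_5,0),\quad M_1=-M_2-M_3-M_4 .$$
The masks sum to zero, so every user decodes. As shown in Lemma 6, a user's uncertainty about a set of inputs equals its uncertainty about their masks. For $u=3,4$,
$$H(M_1,M_2\mid M_u)=4,\qquad H(M_1\mid M_u)=H(M_2\mid M_u)=3 .$$
Also $H(M_1\mid M_2)=H(M_2\mid M_1)=2$. Thus (4) holds with $\varepsilon=0$, at source key rate $5/3$.

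The corresponding allocation is $b=(\frac23,\frac23,\frac13,\frac13)$ and $\lambda_{\{1,2\}}=\frac13$. The group is necessary. If $\lambda=0$, then (7) and (9) for $C=\{4\}$ force $b_3\ge2/3$, and (9) for $C=\{3\}$ then forces $R_{Z_\Sigma}\ge2$.

### B. Reduction to Normal Allocations

Call $A$ a *group* if $\lambda_A>0$. Call an allocation *normal* if its groups form a laminar family and $b_k=d$ for every user $k$ that belongs to a group.

**Lemma 5.** If (7)–(9) have a solution, they have a normal solution. It can be taken rational if the tuple, the $\delta_k$ and the finite $\Delta_C$ are rational.

*Proof.* The solutions form a polytope, which is bounded by (8). Choose a solution that maximizes $b([K])$ and, subject to that, $\sum_A\lambda_A(|A|-1)^2$. These maximizers form a face, which contains a rational point in the rational case.

We consider two modifications by a small $\eta>0$. Weight placed on a singleton is discarded, as its group function is zero. Each modification will preserve (7) and $c([K])$, and will increase no $c(B)$. It therefore gives another solution.

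Suppose that $k$ lies in a group $A$ and $b_k<d$. Move weight $\eta$ from $A$ to $A\setminus\{k\}$, and add $\eta$ to $b_k$. The change in $c(B)$ is
$$\eta\big(\mathbb 1[A\subseteq B]-\mathbb 1[A\setminus\{k\}\subseteq B]\big)\le0,$$
with equality for $B=[K]$. But $b([K])$ increases, a contradiction.

Suppose that two groups $A,A'$ intersect and are not nested. Uncross them in the usual way: subtract $\eta$ from both weights, and add $\eta$ to the weights of $A\cup A'$ and $A\cap A'$. The change in $c(B)$ is
$$\eta\big(\mathbb 1[A\subseteq B]+\mathbb 1[A'\subseteq B]-\mathbb 1[A\cup A'\subseteq B]-\mathbb 1[A\cap A'\subseteq B]\big)\le0,$$
again with equality for $B=[K]$. The first objective is unchanged and the second increases by strict convexity, a contradiction. ∎

In particular, although the linear program has a variable for every set, at most $K-1$ groups are ever needed.

### C. Achievable Scheme for the General Case

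The construction uses generic linear keys, as in [4], [5], with an added layer for each group.

**Lemma 6.** Let $d,b,\lambda,r$ be rational. Suppose that $(b,\lambda)$ is normal, $\max_kb_k=d$, $c(\{k\})\le1$ for all $k$, and $0\le r\le m$. Then there is a one-round linear scheme with zero error and no private randomness such that
$$L_{X_k}=L,\qquad L_{Z_k}=c(\{k\})L,\qquad L_{Z_\Sigma}=rL,$$
and for all $B,C\subseteq[K]$,
$$H(W_B\mid X,W_\Sigma,V_C)=\big(\min\{c(B\cup C),r\}-\min\{c(C),r\}\big)L.\tag{16}$$

*Proof.* Let $\ell$ be a common denominator of the parameters. Choose $Q=q^e>2^KK\ell$ and $L=e\ell$, and identify $\mathbb F_q^L$ with $\mathbb F_Q^\ell$ by an $\mathbb F_q$-linear bijection. Dimensions below are over $\mathbb F_Q$.

*Shared layer.* Let $F=[F_1\ \cdots\ F_K]$ be a Vandermonde matrix with $d\ell$ rows and distinct nodes, where $F_k$ has $b_k\ell$ columns. Any $d\ell$ columns are independent, so each $F_k$ is injective. Consider the tuples $(Y_k)_k$ with $\sum_kF_kY_k=0$. They form a maximum distance separable code of dimension $(b([K])-d)\ell$. Its projection onto the users in $B$ has dimension $\min\{b(B),b([K])-d\}\ell$. If $d=0$, this layer is empty.

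*Group layers.* For each group $A$, consider the tuples $(Y_{A,k})_{k\in A}$ of vectors of length $\lambda_A\ell$ that sum to zero. Their projection onto $B$ has dimension $\lambda_Af_A(B)\ell$.

*Keys.* Let $\mathcal U$ be the direct product of all these spaces. It has dimension $m\ell$. The part belonging to user $k$ is $Z_k=(Y_k,(Y_{A,k})_{A\ni k})$, which has $c(\{k\})\ell$ symbols. The projection of $\mathcal U$ onto $B$ has dimension
$$\Big(\min\{b(B),b([K])-d\}+\sum_A\lambda_Af_A(B)\Big)\ell=\min\{c(B),m\}\,\ell .$$
To verify the equality, suppose first that $b(\bar B)\ge d$. Then the left side is $c(B)\ell$, and it cannot exceed $\dim\mathcal U$. If instead $b(\bar B)<d$, normality shows that no user in $\bar B$ belongs to a group. The left side is then $m\ell$, and $m<c(B)$.

Let $Z_\Sigma$ be uniform on $\mathbb F_Q^{r\ell}$, and set $Z_{[K]}=GZ_\Sigma$ for a linear map $G$ into $\mathcal U$. For each fixed $B$, some $G$ gives the projection onto $B$ rank $\min\{c(B),r\}\ell$. Hence some minor of that order is a nonzero polynomial in the entries of $G$, of degree at most $K\ell$. The product of these minors over all $B$ has degree less than $Q$, so it is nonzero at some point over $\mathbb F_Q$. For this choice of $G$,
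$$H(Z_B)=\min\{c(B),r\}L\qquad\text{for all }B.\tag{17}$$

*Messages.* User $k$ forms a mask $M_k\in\mathbb F_Q^\ell$. Its first $d\ell$ entries are $F_kY_k$. For each group $A\ni k$, the vector $Y_{A,k}$ occupies the $\lambda_A\ell$ positions that follow position $\big(d+\sum_{A'\supsetneq A}\lambda_{A'}\big)\ell$. The other entries are zero.

The groups containing $k$ form a chain, so these blocks do not overlap. They fit, because for a user in a group
$$d+\sum_{A\ni k}\lambda_A=c(\{k\})\le1 .$$
Thus $M_k$ is an injective linear function of $Z_k$. All members of a group use the same positions for it, so $\sum_kM_k=0$. User $k$ broadcasts $X_k=W_k+M_k$, and every user obtains $W_\Sigma=\sum_kX_k$.

*Uncertainty.* The inputs are uniform and independent of the keys, so $X$ is independent of $Z_\Sigma$. The sum $W_\Sigma$ is a function of $X$, and given $X$, the variables $W_k$ and $Z_k$ determine each other. Therefore
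$$H(W_B\mid X,W_\Sigma,V_C)=H(Z_B\mid Z_C),$$
and (16) follows from (17). ∎

### D. Proof of Security

Take a normal solution of (7)–(9), and put $r=\min\{m,R_{Z_\Sigma}\}$. By (7), $\max_kb_k=d$. By (9), $r-c(C)\ge g(C)\ge0$ for every $C\in\mathcal C$.

Let $S\in\mathcal S$ with $S\subsetneq\bar C$. Each $f_A$ is nondecreasing, so $c(S\cup C)-c(C)\ge b(S)$. Hence
$$\min\{c(S\cup C),r\}-\min\{c(C),r\}\ge\min\{b(S),g(C)\}\ge\alpha(S).\tag{18}$$
Since $c([K])\ge m\ge r$, we also have
$$\min\{c([K]),r\}-\min\{c(C),r\}=r-c(C)\ge|\bar C|-1-\Delta_C.\tag{19}$$

In the rational case, apply Lemma 6. By (16), the inequalities (18) and (19) are (4) and (5) with $\varepsilon=0$. The rates are $1$, $c(\{k\})\le R_{Z_k}$ and $r\le R_{Z_\Sigma}$, as required.

In general, round $d$, the $b_k$, the $\lambda_A$ and $r$ down to multiples of $1/\ell$. If the rounded $r$ exceeds the new size $m$, replace it by that size. The hypotheses of Lemma 6 are preserved, and no rate increases. As $\ell\to\infty$, the left sides of (18) and (19) converge to their unrounded values. So (4) and (5) hold with any prescribed $\varepsilon>0$ once $\ell$ is large. This completes the proof of Theorem 1. ∎

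## VI. Discussion

For independent uniform inputs on a broadcast channel, one linear program describes all communication and key rates under arbitrary monotone security and collusion families and per-user leakage allowances. If some user requires perfect secrecy, a single shared layer of masks is optimal. Otherwise, nested groups with their own zero-sum masks can be necessary, and together with the shared layer they always suffice.

Two features of the model are essential to the proof. First, the allowance of a security set is the sum of the allowances of its members; only the bound on total leakage is arbitrary. Second, every security set is protected against every coalition, which gives (P4). We do not determine the region for non-additive allowances on proper subsets, or for protocols that also use private links.
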